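# The Privacy-Utility Trade-off of DP-CLIP: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training of multimodal models is hard to analyze because a contrastive loss couples the records in a batch. Huang, Liu, Nakada, Zhang and Zhang (2023) proposed DP-CLIP, which clips the gradient of a whole batch, and stated a privacy-utility trade-off for linear representations. We give a short proof of their error bound, under weaker assumptions and with a smaller right-hand side. The proof completes one square in the population loss and solves one scalar recursion. It needs no Hessian analysis, singular vector perturbation or martingale inequality. Their theorem also asserts differential privacy at the prescribed noise level, and we show by a counterexample that this assertion is false. We then prove privacy for bounded records and obtain a private variant that attains the original rate for large samples.

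## 1 Introduction

CLIP (Radford et al., 2021) learns image and text encoders by contrasting matched pairs with mismatched ones. When the pairs are sensitive, one would like training to be differentially private. The usual method, DP-SGD (Abadi et al., 2016), clips one gradient per record, but a contrastive loss is not a sum over records.

Huang et al. (2023) therefore clip once per batch. Their main result, Theorem 5.4, bounds the error of this algorithm for linear encoders and asserts its privacy. Theirs is the only proof of the error bound that we know. It computes the empirical minimizer from the stationarity equations and bounds the Hessian near it. It then runs a high-probability induction with two martingale terms, using concentration for sampling without replacement. Finally, it passes to the population by matrix concentration and a Davis–Kahan theorem.

In this paper, we compare the iterates directly with the population minimizers. A sum-of-squares identity identifies these minimizers and shows that the loss grows quadratically away from them. This growth both locates the empirical minimizer and makes a gradient step contract. After subtracting a running average of the Gaussian noise, we can bound the trajectory by the triangle inequality.

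The general techniques are known. Treating a sample iteration as a perturbed population iteration follows Balakrishnan et al. (2017). The subtraction of averaged noise is the reduction of Bravo and Cominetti (2022, Section 2.1). It has an antecedent in Tsitsiklis (1994), and Chandak (2026) uses it for concentration bounds. Growth inequalities for factorized losses appear in Tu et al. (2016), and Rebjock and Boumal (2023) show that quadratic growth implies local gradient inequalities for $C^2$ functions. The passage from such an inequality to a contraction is standard (Chi et al., 2019) and is also used by Huang et al. Our contribution is to combine these ideas with an explicit identity for this loss.

**We prove the error bound in full. The privacy assertion is false as stated.** We refute it and prove a corrected version.

Section 2 fixes definitions, and Section 3 treats the algorithm and its privacy. Section 4 states the error bound, and Section 5 discusses what remains open. The proof of the error bound occupies Appendices A.2 and B and uses only the textbook facts in Appendix C.

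## 2 Preliminaries

**Differential Privacy.** Two datasets of size $n$ are adjacent if they differ in one record.

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(X)\in\mathcal E)\le e^\epsilon\,\mathbb P(\mathcal A(X')\in\mathcal E)+\delta$$
for all adjacent $X,X'$ and all measurable $\mathcal E$.

Later work has noted the cost of clipping whole batches. Kong et al. (2025) find that it trains poorly in their experiments. Li et al. (2026) observe that its sensitivity bound does not improve with the batch size. We have not seen a counterexample to the calibration of Huang et al. in the literature.

**Linear CLIP Loss.** We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The records are $(x_i,\tilde x_i)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ for $i\in[n]$. The encoders form a matrix $G=[G_1,G_2]\in\mathbb R^{r\times d}$, where $d=d_1+d_2$. For a batch $\mathcal B\subset[n]$ of size $k\ge2$, put
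$$
S_{\mathcal B}=\frac1k\sum_{i\in\mathcal B}x_i\tilde x_i^\top-\frac1{k(k-1)}\sum_{i\ne j\in\mathcal B}x_i\tilde x_j^\top,
\qquad
M_{\mathcal B}=\begin{pmatrix}0&S_{\mathcal B}\\S_{\mathcal B}^\top&0\end{pmatrix}.
$$
For a regularization parameter $\alpha>0$, the loss and its gradient are
$$
\begin{aligned}
\mathcal L(G;\mathcal B)&=\frac\alpha4\|GG^\top-I\|_F^2-\frac12\langle GM_{\mathcal B},G\rangle,\\
\nabla\mathcal L(G;\mathcal B)&=\alpha(GG^\top-I)G-GM_{\mathcal B}.
\end{aligned}\tag{1}
$$
Let $\hat G$ be any minimizer of $\mathcal L(\cdot\,;[n])$.

## 3 DP-CLIP: Noise Calibration and Privacy

**Algorithm 1** (DP-CLIP; Huang et al., 2023). The inputs are the data, an initial point $G^{(0)}$, and parameters $T,b,c,\eta,\sigma$. For $t=0,\dots,T-1$:

1. Draw a uniform batch $\mathcal B^{(t)}\subset[n]$ of size $b$.
2. Compute $g^{(t)}=\nabla\mathcal L(G^{(t)};\mathcal B^{(t)})$ and $h^{(t)}=\min\{1,c/\|g^{(t)}\|_F\}$.
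3. Set $G^{(t+1)}=G^{(t)}-\eta(h^{(t)}g^{(t)}+\sigma c\,\Gamma^{(t)})$, where $\Gamma^{(t)}$ has fresh independent $N(0,1)$ entries.

The output is $G^{(T)}$. In privacy statements, $G^{(0)}$ is fixed independently of the data.

Write $D=rd+\log(T(n+d))$. For constants $\nu\in(0,1)$ and $C_\sigma>0$, Huang et al. prescribe
$$
b=\lceil\nu n\rceil,\qquad
\sigma=\frac{C_\sigma\sqrt{T\log(1/\delta)}}{n\epsilon},\qquad
\eta=\frac1{\sigma\sqrt{TD}}.\tag{2}
$$
This noise level suits a gradient whose sensitivity is of order $c/b$. Their privacy proof establishes only the bound $2c$. No choice of the constant $C_\sigma$ closes the gap, even though only the last iterate is released.

**Proposition 3.1.** *Let $r=d_1=d_2=\alpha=1$. Fix $c\ge1$, $C_\sigma,\epsilon>0$ and $\delta,\nu\in(0,1)$. Let $G^{(0)}=(1-\theta)(1,1)$ for a sufficiently small constant $\theta>0$. For all large $n$ and $n^2\le T\le\exp(n^{1/4})$, Algorithm 1 with parameters (2) is not $(\epsilon,\delta)$-DP.*

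A bound on the records restores the factor $1/b$.

**Proposition 3.2.** *Let $c,R\ge1$ and $0<\epsilon\le\log(1/\delta)$. On datasets with $\|x_i\|^2,\|\tilde x_i\|^2\le R$ for all $i$, Algorithm 1 is $(\epsilon,\delta)$-DP whenever*
$$\sigma\ge C R^{3/2}\frac{\sqrt{T\log(1/\delta)}}{b\epsilon},$$
*where $C$ depends only on $\alpha$.*

Both propositions are proved in Appendix A.3.

*Remark 3.3.* The parameters in Proposition 3.1 are admissible in Theorem 5.4 of Huang et al., for instance with standard normal signal and noise. For $\nu<1/10$ they also meet the side conditions of that paper's privacy proposition. Its experiments use a numerical privacy accountant, and our counterexample does not concern them.

## 4 Theoretical Analysis of DP-CLIP

We use the data model of Huang et al. The records are independent copies of
$$x=U_1^*z+\xi,\qquad \tilde x=U_2^*z+\tilde\xi.$$
Here $U_j^*\in\mathbb R^{d_j\times r}$ has orthonormal columns. The vectors $z,\xi,\tilde\xi$ are centered and pairwise independent, with covariances $\Sigma_z,\Sigma_\xi,\Sigma_{\tilde\xi}$, and $\|\Sigma_z\|=1$.

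Sub-Gaussianity has the meaning given in their Assumption E.1, on which their proof relies. That is, for a constant $K$,
$$\|w^\top x\|_{\psi_2}\le K\big(\mathbb E(w^\top x)^2\big)^{1/2}\quad\text{for all }w,$$
and likewise for $\tilde x$.

Let $F(G)=\mathbb E\mathcal L(G;[n])$, and let $G^*=[G_1^*,G_2^*]$ minimize $F$. The error of a representation is
$$\operatorname{err}(G)=\max_{j=1,2}\ \min_{A\in\mathbb R^{r\times r}}\|AG_j-G_j^*\|_F.$$

### 4.1 Privacy-utility Trade-off

Put
$$m=r+\operatorname{tr}\Sigma_\xi+\operatorname{tr}\Sigma_{\tilde\xi}.$$
Since $\|\Sigma_z\|=1$, this equals the quantity $r+s_1^{-2}r_e(\Sigma_\xi)+s_2^{-2}r_e(\Sigma_{\tilde\xi})$ of Huang et al.

We write $u\lesssim v$ if $u/v$ is bounded by a constant, and $u\ll v$ if $u/v$ is at most a sufficiently small constant. As in the original theorem, $\alpha=\Theta(1)$ and $K,\nu,c$ are constants. Implied constants depend only on these and on the bound in Assumption 4.2.

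**Assumption 4.1** (Sample Size). $n\gg m^2\log(T(n+d))$.

**Assumption 4.2** (Signal Condition Number). $\kappa=1/\lambda_{\min}(\Sigma_z)$ is bounded by a constant.

**Theorem 4.3** (Error Bound). *Suppose Assumptions 4.1 and 4.2 hold. Run Algorithm 1 with a constant $c\ge1$ and parameters (2). Put*
$$\rho=\frac{C_\sigma\sqrt{D\log(1/\delta)}}{n\epsilon},$$
*and let $T\gg1/\rho$. With probability at least $1-3/(n+d)$, every initial point satisfying*
$$\min_{O^\top O=I_r}\|OG^{(0)}-\hat G\|_F\ll1\tag{3}$$
*leads to*
$$
\operatorname{err}(G^{(T)})\lesssim
\underbrace{\sqrt\rho}_{\text{cost of noise}}
+\underbrace{m\sqrt{\frac{\log(n+d)}n}}_{\text{statistical error}}.\tag{4}
$$

**Proof Outline of Theorem 4.3.** Completing a square shows that $F$ grows quadratically away from its minimizers. Hence $\hat G$ is near them, and a gradient step on $F$ contracts locally. Every batch is itself an i.i.d. sample, so its gradient is close to $\nabla F$. Once we subtract an exponentially weighted sum of the past Gaussian noise, the algorithm becomes gradient descent on $F$ with small errors. The final error is a geometrically weighted sum of these, which Minkowski's inequality bounds.

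For comparison, the bound in Theorem 5.4 of Huang et al. is
$$
\exp\Big(-\frac1{8\kappa\rho}\Big)
+\frac{(D\log(1/\delta))^{1/4}}{\sqrt{n\epsilon}}
+m\sqrt{\frac{r\log^3(n+d)}n}.\tag{5}
$$
Their $C_\sigma$ is a universal constant, so (4) implies (5). The first term of (5) is unnecessary, and the last improves by a factor $\sqrt r\log(n+d)$.

Their hypotheses also imply ours. They assume $n\gg rm^2\log^3(T(n+d))$, $c\gg1$, and a lower bound on the signal-to-noise ratios, which we do not need. Their appendix specifies large $T$ as $T\gg\rho^{-2}\vee\rho^2$, which gives $T\gg1/\rho$.

We can now state a trade-off in which privacy holds as well.

**Corollary 4.4** (Corrected Trade-off). *Suppose Assumptions 4.1 and 4.2 hold, $c\ge1$ and $\epsilon\le\log(1/\delta)$. For a large constant $C$, put*
$$R=Cm\log(n+d),\qquad C_\sigma=CR^{3/2},\qquad \rho_0=\frac{\sqrt{D\log(1/\delta)}}{n\epsilon}.$$
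*Project every $x_i$ and $\tilde x_i$ onto the ball of radius $\sqrt R$, and run Algorithm 1 with $b,\sigma$ from (2). This procedure is $(\epsilon,\delta)$-DP on all datasets. With probability $1-O(1/(n+d))$, condition (3) implies the following.*

1. *If $\eta$ is as in (2) and $T\gg1/(C_\sigma\rho_0)$, then*
$$\operatorname{err}(G^{(T)})\lesssim R^{3/4}\sqrt{\rho_0}+m\sqrt{\log(n+d)/n}.$$
2. *If $\eta=C\log n/T$, $T\gg\log n$ and $R^3\rho_0\log n\ll1$, then*
$$\operatorname{err}(G^{(T)})\lesssim\sqrt{\rho_0}+m\sqrt{\log(n+d)/n}.$$
*In particular, the rate (5) is attained.*

## 5 Discussion

The error bound for linear DP-CLIP follows from quadratic growth of the population loss and a moment bound for a single batch. Privacy additionally requires a limit on the influence of each record, which batch clipping does not provide at the noise level (2). Our correction loses a factor $R^{3/4}$ in general and loses nothing once $n\epsilon\gg R^3\log n\sqrt{D\log(1/\delta)}$. We have not optimized the powers of $R$, and we do not know the best private rate outside this range.

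## A Proofs of Theoretical Results

### A.1 Notation

Write $\ell_0=\log(n+d)$ and $\ell=\log(T(n+d))$. For a random matrix or scalar $X$, let $|X|_p=(\mathbb E\|X\|_F^p)^{1/p}$. Put
$$W_\pm=\frac1{\sqrt2}\begin{pmatrix}U_1^*\\\pm U_2^*\end{pmatrix},\qquad P=(I+\Sigma_z/\alpha)^{1/2}.$$
The columns of $[W_+,W_-]$ are orthonormal, and
$$S:=\mathbb ES_{\mathcal B}=U_1^*\Sigma_zU_2^{*\top},\qquad M:=\mathbb EM_{\mathcal B}=W_+\Sigma_zW_+^\top-W_-\Sigma_zW_-^\top.$$
Thus $F$ and $\nabla F$ are given by (1) with $M$ in place of $M_{\mathcal B}$. Define
$$G^*=PW_+^\top,\qquad \operatorname{dist}(G)=\min_{O^\top O=I_r}\|G-OG^*\|_F.$$
Lemma A.1 shows that the minimizers of $F$ are exactly the matrices $OG^*$. Hence $\operatorname{err}\le\operatorname{dist}$, whichever minimizer is used to define $\operatorname{err}$. Both $F$ and $\operatorname{dist}$ are invariant under $G\mapsto OG$, and $\operatorname{dist}$ is 1-Lipschitz.

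By (1) and $\|M\|=1$, the gradient $\nabla F$ is $\beta$-Lipschitz in Frobenius norm on $\{G:\|G\|\le\|P\|+1\}$, where
$$\beta=3\alpha(\|P\|+1)^2+\alpha+\|P\|+1.$$

### A.2 Error Bound

We use three lemmas, proved in Appendix B.

**Lemma A.1** (Growth). *There is a constant $\mu>0$ such that*
$$F(G)-F(G^*)\ge\mu\operatorname{dist}^2(G)\quad\text{for all }G.$$
*Moreover, if $\|M_{[n]}-M\|_F\le\mu$, then $\operatorname{dist}(\hat G)\lesssim\|M_{[n]}-M\|_F$.*

**Lemma A.2** (Contraction). *Let $\gamma=\min\{\mu/(\alpha\|P\|),\,1/(2\beta)\}$. If $\operatorname{dist}(Y)\le\gamma$ and $0<\eta\le\mu/\beta^2$, then $\|\nabla F(Y)\|_F\le1/2$ and*
$$\operatorname{dist}(Y-\eta\nabla F(Y))\le(1-\mu\eta/2)\operatorname{dist}(Y).$$

**Lemma A.3** (One Batch). *If $\mathcal B$ has size $k$ and is independent of the data, then $|M_{\mathcal B}-M|_p\lesssim m\sqrt{p/k}$ for $2\le p\le k$.*

They give a bound for general $\eta$, $\sigma$ and $b$.

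**Theorem A.4.** *Under Assumption 4.2, there is a constant $a>0$ with the following property. Suppose $c\ge1$ and*
$$\max\big\{\eta,\ c\sigma\sqrt{\eta D},\ m\sqrt{\ell/b}\big\}\le a.$$
*With probability at least $1-3/(n+d)$, every initial point with $\min_O\|OG^{(0)}-\hat G\|_F\le a$ leads to*
$$\operatorname{dist}(G^{(T)})\lesssim e^{-\mu\eta T/2}+c\sigma\sqrt{\eta D}+m\sqrt{\ell_0/b}.$$

*Proof.* For small $a$, the hypotheses give $2\le\ell_0\le\ell\le b$.

**Step 1: subtract the noise.** Define
$$Z_0=0,\qquad Z_{t+1}=(1-\eta)Z_t-\eta\sigma c\,\Gamma^{(t)},\qquad Y_t=G^{(t)}-Z_t.$$
The entries of $Z_t$ are independent centered Gaussians with a common variance, which is at most $\eta^2\sigma^2c^2\sum_{s\ge0}(1-\eta)^{2s}\le\eta\sigma^2c^2$. Set $\mathcal B^{(T)}=[n]$ and
$$\omega_t=\|Z_t\|_F+\|M_{\mathcal B^{(t)}}-M\|_F,\qquad0\le t\le T.$$
Lemmas C.1(b) and A.3 give
$$|\omega_t|_p\lesssim c\sigma\sqrt{\eta D}+m\sqrt{p/b},\qquad 2\le p\le\ell.\tag{6}$$
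Apply Markov's inequality (Lemma C.1(a)) with $p=\ell$. Outside an event of probability $(T+1)e^{-\ell}\le2/(n+d)$, we have $\max_t\omega_t\lesssim a$. The bound on $\omega_T$ and Lemma A.1 then give $\operatorname{dist}(Y_0)\le a+\operatorname{dist}(\hat G)\lesssim a$. Taking $a$ small, we may therefore assume
$$\operatorname{dist}(Y_0)\le\gamma,\qquad \beta\omega_t\le\min\{1/2,\ \mu\gamma/4\}\quad\text{for all }t.\tag{7}$$

**Step 2: a deterministic recursion.** Suppose $\operatorname{dist}(Y_t)\le\gamma$. Then $\|Y_t\|$ and $\|G^{(t)}\|$ are at most $\|P\|+1\le\beta$. Since $g^{(t)}=\nabla F(G^{(t)})-G^{(t)}(M_{\mathcal B^{(t)}}-M)$,
$$\|g^{(t)}-\nabla F(Y_t)\|_F\le\beta\omega_t.$$
By Lemma A.2 and (7), $\|g^{(t)}\|_F\le1\le c$, so this step is not clipped. The Gaussian term cancels in $Y_{t+1}$, leaving $Y_{t+1}=Y_t-\eta g^{(t)}+\eta Z_t$. Lemma A.2 now gives
$$\operatorname{dist}(Y_{t+1})\le(1-\mu\eta/2)\operatorname{dist}(Y_t)+2\beta\eta\,\omega_t.\tag{8}$$
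By (7), the right side is at most $\gamma$. By induction, (8) holds for all $t<T$.

**Step 3: sum.** Iterating (8) yields $\operatorname{dist}(G^{(T)})\le\gamma e^{-\mu\eta T/2}+\Omega$, where
$$\Omega=\omega_T+2\beta\eta\sum_{t<T}(1-\mu\eta/2)^{T-1-t}\omega_t.$$
This variable is defined on the whole probability space, and its weights sum to at most $1+4\beta/\mu$. By Minkowski's inequality, $\Omega$ also satisfies (6). Markov's inequality with $p=\ell_0$ finishes the proof, with a further failure probability of $1/(n+d)$. ∎

*Proof of Theorem 4.3.* The parameters (2) satisfy
$$\eta T=1/\rho,\qquad \sigma^2\eta D=\rho.$$
The hypotheses give $\eta\le a$ and $m\sqrt{\ell/b}\le a$. If $c\sqrt\rho\le a$, Theorem A.4 applies, and (4) follows because $e^{-\mu/(2\rho)}\lesssim\sqrt\rho$.

Otherwise $\rho\gtrsim1$, and it suffices to show $\operatorname{dist}(G^{(T)})\lesssim1$. Clipping alone gives
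$$\operatorname{dist}(G^{(T)})\le a+\operatorname{dist}(\hat G)+c\eta T+c\eta\sigma\Big\|\sum_{t<T}\Gamma^{(t)}\Big\|_F.$$
Use Lemmas A.1, A.3 and C.1 with $p=\ell_0$. With probability at least $1-2/(n+d)$, we have $\operatorname{dist}(\hat G)\lesssim1$ and $\|\sum_t\Gamma^{(t)}\|_F\lesssim\sqrt{TD}=1/(\eta\sigma)$. The right side is then $\lesssim1+1/\rho\lesssim1$. ∎

### A.3 Differential Privacy of DP-CLIP

*Proof of Proposition 3.1.* Let $z_1,\dots,z_n$ be independent uniform signs, and let $X$ have records $(z_i,z_i)$. Obtain $X'$ by replacing the first record with $(\sqrt b,-\sqrt b)$. Track the scalar $u_t=(G_1^{(t)}+G_2^{(t)})/2$.

The dataset $X$ follows our model with $m=1$ and $G^*=(1,1)$. By Lemmas A.1 and A.3, condition (3) holds with probability tending to one when $\theta$ is small. Also $\rho\to0$ and $\eta=1/(\rho T)\to0$. Theorem A.4 gives $|u_T|\to1$ in probability.

Now run the algorithm on $X'$, with the signs fixed. By (1),
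$$u_{t+1}=u_t-\eta h^{(t)}q_tu_t-\eta\sigma c\,\frac{\Gamma_1^{(t)}+\Gamma_2^{(t)}}2,\qquad q_t=\|G^{(t)}\|^2-1-S_{\mathcal B^{(t)}}.$$
If $1\notin\mathcal B$, then $S_{\mathcal B}\le b/(b-1)\le1+\theta$ for large $n$. If $1\in\mathcal B$ and $s$ is the sum of the other $b-1$ signs, then
$$S_{\mathcal B}=\frac1{b-1}\Big(-1-\frac{s^2-b}b\Big)=-\frac{s^2}{b(b-1)}\in[-1,0].$$

Take $\theta\le\nu/60$. We claim that $\mathbb E[h^{(t)}q_t\mid G^{(t)}]\ge0$ whenever $|u_t|\ge1-\theta$. If $\|G^{(t)}\|^2\ge3$, then $q_t\ge0$ for every batch. Otherwise, use $\|G^{(t)}\|^2\ge2u_t^2\ge2-4\theta$.

- A batch without the first record has $h^{(t)}q_t\ge-5\theta$.
- A batch with it has $q_t\ge1/2$ and $\|g^{(t)}\|_F\le3\sqrt3<6$, so $h^{(t)}q_t\ge1/12$.

The second case has probability at least $\nu$. The conditional mean is thus at least $\nu/12-5\theta\ge0$, as claimed.

Let $V(u)=(|u|-1+\theta)_+^2$. Its derivative is 2-Lipschitz, so $V(u+w)\le V(u)+V'(u)w+w^2$. For $u=u_t$ and $w=u_{t+1}-u_t$, the claim shows that the linear term has nonpositive mean. Also $\mathbb Ew^2\le\eta^2c^2(1+\sigma^2)$ and $V(u_0)=0$. Hence
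$$\mathbb EV(u_T)\le T\eta^2c^2(1+\sigma^2)=\frac{c^2(1+\sigma^{-2})}D\longrightarrow0,$$
because $D\ge\log n$ and $T\ge n^2$ keeps $\sigma$ bounded away from zero.

The event $\{|u_T|>1-\theta/2\}$ therefore has probability tending to one under $X$ and to zero under $X'$. Averaging the inequality of Definition 2.1 over the signs would give $1\le\delta$ in the limit, a contradiction. ∎

*Proof of Proposition 3.2.* Fix $G$ and a batch, and let $g,g'$ be the gradients on adjacent datasets. Replacing one record changes $S_{\mathcal B}$ by at most $2R/b+4R/b$ in Frobenius norm. Hence $\|g-g'\|_F\le9R\|G\|/b$.

Put $N=c\vee\|g\|_F$ and $N'=c\vee\|g'\|_F$. Since $\|M_{\mathcal B}\|\le2R$, equation (1) gives
$$\|g\|_F\ge(\alpha\|G\|^2-\alpha-2R)\|G\|.$$
So either $\|G\|\le\|g\|_F$ or $\alpha\|G\|^2\le1+\alpha+2R$. In both cases $\|G\|\lesssim\sqrt R\,N$. The clipped gradients thus satisfy
$$\Big\|\frac{cg}N-\frac{cg'}{N'}\Big\|_F\le\frac cN\big(\|g-g'\|_F+|N-N'|\big)\le\frac{2c}N\|g-g'\|_F\lesssim\frac{cR^{3/2}}b,$$
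with constants depending only on $\alpha$.

Condition on the batches and apply Lemma C.3. For large $C$, its parameter satisfies $\tau\le\epsilon^2/(9\log(1/\delta))$, so $\tau+2\sqrt{\tau\log(1/\delta)}\le\epsilon$. Averaging over the batches preserves the privacy inequality. ∎

*Proof of Corollary 4.4.* Projection preserves adjacency, so Proposition 3.2 gives privacy. Lemmas C.1(c) and C.2 give $|x_i|_p,|\tilde x_i|_p\lesssim\sqrt{mp}$. By Markov's inequality with $p=2\ell_0$ and a union bound, projection changes no record with probability at least $1-2/(n+d)$.

Part 1 is now Theorem 4.3 with $\rho=C_\sigma\rho_0$. In part 2, we have $\eta\ll1$ and
$$e^{-\mu\eta T/2}\le n^{-1/2},\qquad \sigma^2\eta D=C^3R^3\rho_0^2\log n\ll\rho_0\le1.$$
Theorem A.4 gives the result. ∎

## B Proof of Lemmas

*Proof of Lemma A.1.* By polar decomposition and invariance under $G\mapsto OG$, we may assume that $A=GW_+$ is symmetric positive semidefinite. Put $Q=G-AW_+^\top$, so that $QW_+=0$, and let
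$$E=GG^\top-P^2=A^2+QQ^\top-P^2.$$
Substituting $GG^\top-I=E+\Sigma_z/\alpha$ into $F$ cancels the terms $\pm\frac12\langle\Sigma_z,A^2\rangle$ and leaves
$$F(G)=F_0+\frac\alpha4\|E\|_F^2+\frac12\|\Sigma_z^{1/2}Q\|_F^2+\frac12\|GW_-\Sigma_z^{1/2}\|_F^2,\tag{9}$$
where $F_0=\|\Sigma_z\|_F^2/(4\alpha)-\frac12\langle\Sigma_z,P^2\rangle$. All three squares vanish at $G^*$, so $F_0=F(G^*)$.

Since $A\succeq0$ and $P\succeq I$,
$$
\begin{aligned}
\|A-P\|_F^2&\le\operatorname{tr}\big((A+P)(A-P)^2\big)=\langle A^2-P^2,A-P\rangle\\
&=\langle E,A-P\rangle+\langle QQ^\top,P-A\rangle\\
&\le\tfrac12\|E\|_F^2+\tfrac12\|A-P\|_F^2+\|P\|\|Q\|_F^2.
\end{aligned}
$$
Therefore
$$\operatorname{dist}^2(G)\le\|A-P\|_F^2+\|Q\|_F^2\le\|E\|_F^2+(1+2\|P\|)\|Q\|_F^2.$$
Comparing with (9) proves the growth bound with $\mu=\min\{\alpha/4,\ 1/(2\kappa(1+2\|P\|))\}$.

For the second claim, put $N=M_{[n]}-M$. Write $\hat G=H+\Delta$, where $H$ is a nearest minimizer of $F$. The inequality $\mathcal L(\hat G;[n])\le\mathcal L(H;[n])$ gives
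$$
\begin{aligned}
\mu\|\Delta\|_F^2\le F(\hat G)-F(H)&\le\langle HN,\Delta\rangle+\tfrac12\langle\Delta N,\Delta\rangle\\
&\le\|P\|\|N\|_F\|\Delta\|_F+\tfrac\mu2\|\Delta\|_F^2.
\end{aligned}
$$
Thus $\|\Delta\|_F\le2\|P\|\|N\|_F/\mu$. ∎

*Proof of Lemma A.2.* Write $Y=H+\Delta$, where $H$ is a nearest minimizer of $F$. Since $\nabla F(H)=0$, we have $\|\nabla F(Y)\|_F\le\beta\|\Delta\|_F\le1/2$. For the same reason, the quartic $\varphi(s)=F(H+s\Delta)-F(H)$ has the form $a_2s^2+a_3s^3+a_4s^4$. Here
$$a_3=\alpha\langle H\Delta^\top,\Delta\Delta^\top\rangle,\qquad a_4=\tfrac\alpha4\|\Delta\Delta^\top\|_F^2\ge0.$$
By Lemma A.1,
$$\langle\nabla F(Y),\Delta\rangle=\varphi'(1)=2\varphi(1)+a_3+2a_4\ge(2\mu-\alpha\|P\|\gamma)\|\Delta\|_F^2\ge\mu\|\Delta\|_F^2.$$
It follows that
$$\|\Delta-\eta\nabla F(Y)\|_F^2\le(1-2\mu\eta+\beta^2\eta^2)\|\Delta\|_F^2\le(1-\mu\eta)\|\Delta\|_F^2.$$
Taking square roots proves the claim. ∎

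*Proof of Lemma A.3.* Condition on $\mathcal B$, and let $\bar x$ and $\bar y$ be the batch means of $x_i$ and $\tilde x_i$. Then
$$\frac{k-1}k(S_{\mathcal B}-S)=\frac1k\sum_{i\in\mathcal B}(x_i\tilde x_i^\top-S)-\bar x\bar y^\top+\frac Sk.$$
Let $v_j^2$ and $\tilde v_l^2$ be the coordinate variances of $x$ and $\tilde x$. Each family sums to at most $m$.

Consider entry $(j,l)$ on the right. By Lemma C.2, the first term has $L^p$ norm $\lesssim v_j\tilde v_l\sqrt{p/k}$. By the same lemma, the second has $L^p$ norm at most $|\bar x_j|_{2p}|\bar y_l|_{2p}\lesssim v_j\tilde v_l\,p/k$. The third is at most $v_j\tilde v_l/k$ in absolute value. Lemma C.1(c) now gives
$$|M_{\mathcal B}-M|_p^2=2|S_{\mathcal B}-S|_p^2\lesssim\frac pk\sum_{j,l}v_j^2\tilde v_l^2\le\frac{m^2p}k.\qquad∎$$

## C Auxiliary Results

**Lemma C.1.** *Let $p\ge2$ and let $X$ be a random matrix.*

- *(a) $\mathbb P(\|X\|_F>e|X|_p)\le e^{-p}$.*
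- *(b) If $X$ has $N$ independent standard normal entries, then $|X|_p\lesssim\sqrt{N+p}$.*
- *(c) $|X|_p^2\le\sum_{j,l}|X_{jl}|_p^2$.*

*Proof.* Part (a) is Markov's inequality, and (c) is Minkowski's inequality in $L^{p/2}$. For (b), use the chi-squared moment $\mathbb E\|X\|_F^{2q}=N(N+2)\cdots(N+2q-2)$ with $q=\lceil p/2\rceil$. ∎

For $j=1,2$, the Orlicz norms are $\|X\|_{\psi_j}=\inf\{s>0:\mathbb E\exp(|X/s|^j)\le2\}$.

**Lemma C.2** (Vershynin, 2018, Sections 2.5–2.8). *For real random variables and $p\ge1$,*
$$|X|_p\lesssim\sqrt p\,\|X\|_{\psi_2},\qquad\|X\|_{\psi_1}\lesssim\|X\|_{\psi_2},\qquad\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}.$$
*If $X_1,\dots,X_k$ are independent and $\|X_i\|_{\psi_1}\le v$, then*
$$\Big|\frac1k\sum_i(X_i-\mathbb EX_i)\Big|_p\lesssim v\Big(\sqrt{\frac pk}+\frac pk\Big).$$

The last bound is the scalar Bernstein inequality (Theorem 2.8.1 there), integrated over the tail. The next result is used only for Proposition 3.2.

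**Lemma C.3** (Bun and Steinke, 2016, Proposition 1.3 and Lemmas 2.3 and 2.5). *Suppose $T$ adaptively chosen vector queries each change by at most $s$ in Euclidean norm between adjacent datasets. Answer them with independent $N(0,v^2I)$ noise, and put $\tau=Ts^2/(2v^2)$. Then any function of the answers is $(\tau+2\sqrt{\tau\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.*
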